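# How Much Can Not-So-Random Features Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much classification margin can be gained by learning a translation-invariant kernel instead of using the Gaussian (RBF) kernel. For data in the unit ball and learned frequencies of norm at most $R$, the gain is at most $e^{\sqrt3R/2}$, in every dimension. This is tight up to a factor $O(R^2)$, even if the RBF kernel is tuned on the data. We also find the exponent for every budget of $T\ge4$ learned frequencies. It equals $1/\sqrt2$ for subexponential $T$, and reaches $\sqrt3/2$ at $T=e^{R/(4\sqrt3)}$. For $R\le T\le e^{o(R)}$, no data-independent kernel has a better exponent than the Gaussian. The upper bounds follow from a mutual information inequality for shifts of the Fourier potential.

## 1 Introduction

A method for kernel learning is usually judged by whether it beats the RBF kernel. Bullins, Zhang and Zhang (2017) pass this test with an algorithm that collects Fourier features one frequency at a time. Given a routine for finding Fourier peaks, it approaches the best margin of any translation-invariant kernel. Their generalization bound scales with $R=R_\omega R_x$, the product of the largest frequency norm and the largest data norm. Their comparison with the RBF kernel is experimental.

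We ask for the exact worst case of that comparison: *by what factor can the learned margin exceed the RBF margin, and how many learned frequencies does it take to get there?*

A Taylor expansion bounds the factor by $e^R$. However, a classifier need not reproduce the values of the learned decision function. It may multiply them by any function that is at least one. We show that this freedom is worth an exponential factor, and compute the exponent.

### 1.1 Related Work

Random Fourier features are due to Rahimi and Recht (2007), and Sinha and Duchi (2016) reweight them to improve kernel alignment. We take the learned class, and the language of dual measures and Fourier potentials, from Bullins et al. (2017).

The closest upper bounds embed a nonlinear class into one fixed reproducing kernel Hilbert space (RKHS) by power series. This technique was developed by Shalev-Shwartz, Shamir and Sridharan (2010), and applied to sinusoids and the Gaussian kernel by Zhang, Liang and Wainwright (2017). In our setting it gives $e^R$, which is the best earlier dimension-free bound that we know.

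Limitations of fixed feature maps go back to Ben-David, Eiron and Simon (2002). Separations from learned features appear in Yehudai and Shamir (2019), Wu and Long (2021) and Barzilai (2026), and Kothari and Livni (2019) study the limits of learning a Euclidean kernel. These works do not determine the margin ratio considered here. Daniely, Linial and Shalev-Shwartz (2014) prove lower bounds for all kernels by lifting low-dimensional data to a sphere and averaging over rotations. We use their reduction.

Our upper bound uses the information bound on selection bias of Russo and Zou (2016) and Xu and Raginsky (2017). It also uses the positivity argument by which Banaszczyk (1993) controls discrete Gaussians. The overall strategy is related in spirit to the noise conditioning of Perry, Wein and Bandeira (2020).

### 1.2 Our Contributions

The table gives the constant $c$ for which the worst-case gain is $e^{(c+o(1))R}$. Each entry has matching upper and lower bounds.

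| Learned frequencies | Baseline | Exponent $c$ |
|---|---|---|
| unlimited | RBF, fixed or tuned | $\sqrt3/2\approx0.866$ |
| $T=e^{\tau R}$, $\tau>0$ | RBF, fixed or tuned | $\mathcal E(\tau)$, given in (6) |
| $4\le T\le e^{o(R)}$ | RBF, fixed or tuned | $1/\sqrt2\approx0.707$ |
| $R\le T\le e^{o(R)}$ | best fixed kernel | $1/\sqrt2$ |
| $T=1$ | best fixed kernel | $2/\pi\approx0.637$ |

The upper bounds hold pointwise: the baseline reproduces the learned decision boundary exactly, with at least the same confidence throughout the ball. They therefore also apply to margin errors on non-separable data.

## 2 Preliminaries

### 2.1 Margins and Learned Kernels

We rescale so that $R_x=1$. A dataset $S=\{(x_i,y_i)\}_{i=1}^n$ consists of distinct points of the unit ball of $\mathbb R^d$, with labels $y_i=\pm1$. The letters $c,C$ denote positive absolute constants.

For a kernel $k$ and weights $\alpha$ in the probability simplex, the *alignment* is $\gamma_k(\alpha)=\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)$. By the minimax theorem, the hard margin is

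$$M_k(S):=\max_{\|g\|_k\le1}\min_i y_ig(x_i)=\min_\alpha\sqrt{\gamma_k(\alpha)}.\tag{1}$$

If $k$ is the Fourier transform of a symmetric probability measure $\lambda$, its *dual measure*, then $\gamma_k(\alpha)=\int v_\alpha\,d\lambda$. Here $v_\alpha(\omega)=|\sum_i\alpha_iy_ie^{\mathrm i\langle\omega,x_i\rangle}|^2$ is the *Fourier potential*.

After $T$ rounds, the algorithm of Bullins et al. has a dual measure supported on at most $T$ pairs $\pm\omega_t$. Consider all dual measures with such a support and $\|\omega_t\|\le R$. By Cauchy–Schwarz, the union of their RKHS unit balls is

$$\mathcal F_{R,T}=\Big\{x\mapsto\sum_{t=1}^Tc_t\cos(\langle\omega_t,x\rangle+b_t):\ \sum_t|c_t|\le1,\ \|\omega_t\|\le R\Big\}.$$

Let $\mathcal F_{R,\infty}=\bigcup_T\mathcal F_{R,T}$ and $M^*_{R,T}(S)=\max_{f\in\mathcal F_{R,T}}\min_iy_if(x_i)$. By Carathéodory's theorem, $M^*_{R,\infty}(S)$ is the best margin over all dual measures supported in the ball of radius $R$.

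Write $k_\sigma(x,x')=e^{-\sigma^2\|x-x'\|^2/2}$ for the RBF kernel, with norm $\|\cdot\|_\sigma$ and margin $M_\sigma$. We study

$$\Gamma(R,T)=\sup_{d,S}\frac{M^*_{R,T}(S)}{\sup_{\sigma>0}M_\sigma(S)},\qquad
\Gamma_{\rm fix}(R,T)=\sup_d\,\inf_k\,\sup_S\frac{M^*_{R,T}(S)}{M_k(S)}.$$

The infimum is over all continuous kernels on the ball with $k(x,x)\le1$, and we read $0/0$ as $0$.

We omit the SVM offset $b$. For $\Gamma$ this is harmless. In the upper bounds, $|b|\le1$ gives $(f+b)/2\in\mathcal F_{R,T+1}$. In the lower bounds, the datasets have an isometry that swaps the labels, so an offset cannot help the RBF kernel.

### 2.2 The Gaussian RKHS

We use two standard descriptions of this space (see Steinwart, Hush and Scovel, 2006), extended to complex-valued functions. Let $\varphi$ be the standard Gaussian density. First, its elements are the functions

$$g(x)=\int\psi(p)e^{\mathrm i\sigma\langle p,x\rangle}dp\quad\text{with}\quad\|g\|_\sigma^2=\int\frac{|\psi|^2}{\varphi}<\infty.\tag{2}$$

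Second, the kernel $e^{\sigma^2\langle x,x'\rangle}$ generates the Fock space $F_\sigma$ of entire functions, with norm

$$\Big\|\sum_\beta c_\beta x^\beta\Big\|_{F_\sigma}^2=\sum_\beta|c_\beta|^2\,\beta!\,\sigma^{-2|\beta|}.\tag{3}$$

Multiplication by $e^{-\sigma^2\|x\|^2/2}$ is an isometry from $F_\sigma$ onto the Gaussian RKHS.

## 3 Constructions

### 3.1 Simulating a Learned Classifier

Say that $g$ *dominates* $f$ if, on the unit ball, $g\ge f$ wherever $f\ge0$, and $g\le f$ wherever $f\le0$. If each $f\in\mathcal F_{R,T}$ is dominated by some $g$ with $\|g\|_k\le K$, then $M_k\ge M^*_{R,T}/K$ on every dataset.

The power series method corresponds to $g=f\cdot e^{\sigma^2(1-\|x\|^2)/2}$. By (3), its norm is at most $\exp(\sigma^2/2+R^2/(2\sigma^2))$, which is $e^R$ at $\sigma^2=R$.

To do better, we let the multiplier depend on $f$, and obtain it by duality. If $f$ classifies the data correctly, then the weights $\alpha_iy_if(x_i)$ are non-negative. Their Fourier transform is therefore positive definite. It is also bounded by an average of shifts of $\sqrt{v_\alpha}$, one shift for each frequency of $f$. Lemma A.2 shows that these two facts force $v_\alpha$ to have a large Gaussian integral.

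### 3.2 Hard Datasets

Against the RBF kernel, we label points $x=(u,a,b)\in\mathbb R^{3m}$ by the sign of

$$f_m(u,a,b)=\frac1{2m}\sum_{j=1}^m\big(\sin a_j\cos ru_j+\sin b_j\sin ru_j\big),\qquad r=\sqrt{R^2-1}.\tag{4}$$

The product-to-sum formulas show that $f_m\in\mathcal F_{R,4m}$. The decision boundary contains the subspace $a=b=0$, along which its normal rotates like that of a helicoid. Any analytic classifier with the same signs must follow this rotation, up to a single scalar factor. A larger $m$ makes that factor serve more frequencies at once, but also shrinks each term of (4). Balancing these effects produces $\sqrt3/2$.

Against arbitrary kernels, we use alternating labels on a line (a *comb*) and on a circle (a *windmill*, after the synthetic task of Bullins et al.). All three examples are then lifted to a high-dimensional sphere.

## 4 Theory

### 4.1 The Gain over the RBF Kernel

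**Theorem 4.1 (Main).** *Let $R>0$ and $\sigma^2=\sqrt3R/2$. In every dimension, each $f\in\mathcal F_{R,\infty}$ is dominated by some $g$ with $\|g\|_\sigma\le e^{\sqrt3R/2}$. Hence every dataset satisfies*

$$M_\sigma(S)\ge e^{-\sqrt3R/2}\,M^*_{R,\infty}(S).$$

*Conversely, $\Gamma(R,\infty)\ge cR^{-2}e^{\sqrt3R/2}$ for all $R\ge2$.*

To describe the dependence on $T$, define for $t\ge0$

$$\Phi(t)=\min_{\rho>0}\Big(\frac1{\rho^2}+\frac{\rho^2}2+\rho t\Big)-t^2.\tag{5}$$

The minimizer $\rho(t)$ solves $\rho+t=2\rho^{-3}$, so it decreases from $\rho(0)=2^{1/4}$. The derivative $\Phi'(t)=\rho(t)-2t$ therefore decreases, and it vanishes at $t_0=12^{-1/4}$. Thus $\Phi$ increases on $[0,t_0]$ from $\sqrt2$ to $\sqrt3$, with slope at most $2^{1/4}$. Set

$$\mathcal E(\tau)=\tfrac12\Phi\big(\min\{\sqrt{2\tau},t_0\}\big).\tag{6}$$

Then $1/\sqrt2\le\mathcal E(\tau)\le1/\sqrt2+\sqrt\tau$. Moreover, $\mathcal E(\tau)=\sqrt3/2$ exactly when $\tau\ge1/(4\sqrt3)$.

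**Theorem 4.2 (Gain from $T$ frequencies).** *Let $\tau=\log(2T)/R$. There is a $\sigma$, depending only on $R$ and $T$, such that each $f\in\mathcal F_{R,T}$ is dominated by some $g$ with $\|g\|_\sigma\le e^{R\mathcal E(\tau)}$. For all $R\ge2$ and $T\ge4$,*

$$R\,\mathcal E(\tau)-C\sqrt{R\log R}\ \le\ \log\Gamma(R,T)\ \le\ R\,\mathcal E(\tau).$$

The upper bounds of both theorems are proved in Appendix A, and the lower bounds in Appendix B.

### 4.2 The Gain over an Arbitrary Fixed Kernel

**Theorem 4.3.** *Let $R\ge2$.*

*(a) If $T\ge R$, then $cR^{-1/2}e^{R/\sqrt2}\le\Gamma_{\rm fix}(R,T)\le e^{R/\sqrt2+\sqrt{R\log 2T}}$. An RBF kernel achieves the upper bound.*

*(b) We have $cR^{-1}e^{2R/\pi}\le\Gamma_{\rm fix}(R,1)\le CR^{1/2}e^{2R/\pi}$. The lower bound holds on datasets with $M^*_{R,1}=1$.*

The proof is in Appendix C. Its lower bounds also hold against a rotation-invariant kernel on the sphere that is chosen after seeing the data. This is the second family considered by Bullins et al.

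### 4.3 Consequences

The following statements are proved in Appendix D. First, a dimension-independent number of random features can match any number of learned ones.

**Corollary 4.4 (Random features).** *Let $\mathcal D$ be a distribution on labeled points of the unit ball, let $f\in\mathcal F_{R,\infty}$, and let $\theta>0$. Draw $N$ independent frequencies from $\mathcal N(0,\frac{\sqrt3}2R\,I)$. There is a linear combination $\hat g$ of their sine and cosine features such that*

$$\mathbb E\,\Pr_{\mathcal D}[y\hat g(x)\le0]\le\Pr_{\mathcal D}[yf(x)\le\theta]+\frac{e^{\sqrt3R}}{N\theta^2}.$$

Next, an exponent above $1/\sqrt2$ requires the learned margin itself to be exponentially small in $R$.

**Corollary 4.5 (Large margins).** *Suppose $M=M^*_{R,\infty}(S)>0$, and let $T=\lceil16(1+2R)^2/M^2\rceil$. Then*

$$\sup_\sigma M_\sigma(S)\ge\tfrac12M\,e^{-R/\sqrt2-\sqrt{R\log2T}}.$$

Finally, dimension of order $R$ is necessary and sufficient for an exponential gain.

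**Proposition 4.6 (Dimension).** *Fix $\varepsilon>0$. For all large $R$, some dataset with $d=O_\varepsilon(R)$, $n=e^{O_\varepsilon(R)}$ and $M^*_{R,\infty}\ge e^{-O_\varepsilon(R)}$ satisfies*

$$M^*_{R,\infty}\big/\sup_\sigma M_\sigma\ge e^{(\sqrt3/2-\varepsilon)R}.$$

*In dimension $d\le R$, this ratio never exceeds $(e^2R/d)^{d/2}$.*

## 5 Conclusion

Learning a kernel of bandwidth $R$ improves on the RBF margin by a worst-case factor of $e^{\sqrt3R/2}$, up to a polynomial. With subexponentially many frequencies, the exponent is at most $1/\sqrt2$.

Two related constants remain open. Against the best fixed kernel, with unlimited frequencies, our results place the exponent in $[1/\sqrt2,\sqrt3/2]$. On datasets whose learned margin is bounded below by a constant, they place it in $[2/\pi,1/\sqrt2]$. Our results also concern margins and margin errors only. Domination does not control the hinge loss of misclassified points.

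## Appendix A: Proof of the Upper Bounds

### A.1 An Inequality for Shifts

Throughout this subsection, $\xi_1,\dots,\xi_N\in\mathbb R^d$ have norm at most $\rho$, and $I$ denotes mutual information. In the first lemma, the bound by $I(Z;J)$ is that of Russo and Zou. We also need the same bound with the information measured after the shift.

**Lemma A.1.** *Suppose $\mathbb Ee^{\langle u,Z\rangle}\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^d$. Let $J\in\{1,\dots,N\}$ depend arbitrarily on $Z$, and put $P=Z+\xi_J$. Then*

$$\mathbb E\langle Z,\xi_J\rangle\le\rho\sqrt{2\min\{I(Z;J),\,I(P;J)\}}.$$

*Proof.* Apply the Donsker–Varadhan inequality to the joint law of $(Z,J)$ and the product of its marginals. For every $s>0$, it gives $s\,\mathbb E\langle Z,\xi_J\rangle\le I(Z;J)+s^2\rho^2/2$. Optimizing $s$ proves the bound by $I(Z;J)$.

Now draw $J'$ from the conditional law of $J$ given $P$, conditionally independently of $(Z,J)$. Then $\mathbb E\langle P,\xi_{J'}\rangle=\mathbb E\langle P,\xi_J\rangle$. Substituting $Z=P-\xi_J$ gives

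$$\mathbb E\langle Z,\xi_{J'}\rangle-\mathbb E\langle Z,\xi_J\rangle=\mathbb E\|\xi_J\|^2-\mathbb E\langle\xi_J,\xi_{J'}\rangle=\tfrac12\mathbb E\|\xi_J-\xi_{J'}\|^2\ge0.$$

By data processing, $I(Z;J')\le I(P;J')=I(P;J)$. The first bound, applied to $(Z,J')$, finishes the proof. ∎

**Lemma A.2.** *Let $W(z)=\sum_ia_ie^{\mathrm i\langle z,\zeta_i\rangle}$ be a finite sum with $a_i\ge0$ and $\zeta_i\in\mathbb R^d$. Let $G\ge0$ be bounded and continuous. Suppose that*

$$|W(z)|\le\sum_{j=1}^N\pi_jG(z+\xi_j)\quad\text{for all }z,$$

*where $\pi_j>0$ and $\sum_j\pi_j\le1$. Then*

$$\int|W|^2\varphi\ \le\ \exp\Big(\frac{\rho^2}2+\max_{0\le t\le\sqrt{2\log N}}(\rho t-t^2)\Big)\int G^2\varphi.$$

*Proof.* Write $A=\int|W|^2\varphi$ and $B=\int G^2\varphi$, and assume $A>0$. Draw $Z$ from the density $q=|W|^2\varphi/A$. Completing the square and using $a_i\ge0$,

$$\mathbb Ee^{\langle u,Z\rangle}=\frac{e^{\|u\|^2/2}}A\sum_{i,l}a_ia_l\,e^{-\|\zeta_i-\zeta_l\|^2/2}\cos\langle u,\zeta_i-\zeta_l\rangle\le e^{\|u\|^2/2}.$$

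So Lemma A.1 applies to $Z$. Given $Z=z$, draw $J$ with probabilities

$$\nu(j\mid z)=\frac{\pi_jG(z+\xi_j)}{\sum_l\pi_lG(z+\xi_l)}.$$

The denominator is almost surely positive, since it is at least $|W(Z)|$.

Let $\tilde q$ be the density of $P=Z+\xi_J$, and let $\tilde\nu(j\mid p)$ be the conditional law of $J$ given $P=p$. By the hypothesis and by Bayes' rule, almost surely

$$|W(Z)|\le\frac{\pi_JG(P)}{\nu(J\mid Z)},\qquad q(Z)\,\nu(J\mid Z)=\tilde q(P)\,\tilde\nu(J\mid P).$$

Therefore

$$A=\frac{|W(Z)|^2\varphi(Z)}{q(Z)}\le\frac{\pi_J}{\nu(J\mid Z)}\cdot\frac{\pi_J}{\tilde\nu(J\mid P)}\cdot\frac{\varphi(Z)}{\varphi(P)}\cdot\frac{G(P)^2\varphi(P)}{\tilde q(P)}.$$

We bound the expected logarithm of each factor.

- Gibbs' inequality gives $\mathbb E\log\pi_J\le-H(J)$, where $H$ is entropy. So the first two factors contribute at most $-I(Z;J)$ and $-I(P;J)$.
- The logarithm of the third factor is $\langle Z,\xi_J\rangle+\|\xi_J\|^2/2$.
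- The fourth factor has mean at most $B$. By Jensen's inequality it contributes at most $\log B$.

Put $t=\sqrt{2\min\{I(Z;J),I(P;J)\}}$, which is at most $\sqrt{2\log N}$. By Lemma A.1,

$$\log\frac AB\le\frac{\rho^2}2+\mathbb E\langle Z,\xi_J\rangle-I(Z;J)-I(P;J)\le\frac{\rho^2}2+\rho t-t^2.\qquad∎$$

### A.2 Upper Bounds in Theorems 4.1 and 4.2

Fix $\sigma>0$ and a nonzero $f\in\mathcal F_{R,T}$, with $T$ finite. Put $\rho=R/\sigma$, and define $K$ by

$$\log K^2=\sigma^2+\frac{\rho^2}2+\max_{0\le t\le\sqrt{2\log2T}}(\rho t-t^2).\tag{7}$$

Write $f(x)=\sum_{j=1}^Nc_je^{\mathrm i\langle\omega_j,x\rangle}$, with $N\le2T$, $c_j\ne0$, $\sum_j|c_j|\le1$ and $\|\omega_j\|\le R$.

Take any finite list of labeled points $(x_i,y_i)$ in the ball with $y_if(x_i)\ge0$. A zero of $f$ may appear with both labels. For weights $\alpha$, set

$$a_i=\alpha_iy_if(x_i)\ge0,\qquad W(z)=\sum_ia_ie^{\mathrm i\sigma\langle z,x_i\rangle},\qquad G(p)=\sqrt{v_\alpha(\sigma p)}.$$

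Expanding $f$ shows that $|W(z)|\le\sum_j|c_j|\,G(z+\omega_j/\sigma)$. Also $\int G^2\varphi=\gamma_{k_\sigma}(\alpha)$. Since $e^{\sigma^2\langle x,x'\rangle}-1$ is positive semidefinite,

$$\int|W|^2\varphi=\sum_{i,l}a_ia_lk_\sigma(x_i,x_l)\ge\Big(\sum_ia_ie^{-\sigma^2\|x_i\|^2/2}\Big)^2\ge e^{-\sigma^2}\Big(\sum_ia_i\Big)^2.$$

Lemma A.2 now gives $\sum_i\alpha_iy_if(x_i)\le K\sqrt{\gamma_{k_\sigma}(\alpha)}$. By the minimax theorem,

$$\max_{\|g\|_\sigma\le K}\min_iy_i\big(g(x_i)-f(x_i)\big)=\min_\alpha\Big(K\sqrt{\gamma_{k_\sigma}(\alpha)}-\sum_i\alpha_iy_if(x_i)\Big)\ge0.$$

Thus any finitely many of the constraints defining domination can be met in the RKHS ball of radius $K$. That ball is weakly compact and each constraint is weakly closed. Hence one $g$ meets them all.

It remains to choose $\sigma$. Since $\rho t-t^2\le\rho^2/4$, the right side of (7) is at most $\sigma^2+3R^2/(4\sigma^2)$. This equals $\sqrt3R$ at $\sigma^2=\sqrt3R/2$, which proves the upper bound in Theorem 4.1.

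For Theorem 4.2, let $s=\min\{\sqrt{2\tau},t_0\}$, and choose $\sigma$ so that $\rho=\sqrt R\,\rho(s)$. We have $s\le\rho(s)/2$, with equality if $s=t_0$. So the maximum in (7) is attained at $t=\sqrt R\,s$, and $\log K^2=R\Phi(s)=2R\,\mathcal E(\tau)$. ∎

## Appendix B: Proof of the Lower Bounds for the RBF Kernel

### B.1 Lifting to the Sphere

Let $S$ lie in the open unit ball, and let $L\ge1$. Form $S^{[L]}$ by replacing $x_i$ with the $L$ unit vectors $(x_i,\sqrt{1-\|x_i\|^2}\,e_{il})$, each labeled $y_i$. The $e_{il}$ are orthonormal vectors in $nL$ new coordinates. A learned classifier can ignore these coordinates, so $M^*_{R,T}(S^{[L]})\ge M^*_{R,T}(S)$.

Consider a kernel $\kappa(\langle x,x'\rangle)$ on the sphere, with $|\kappa|\le1$. Two distinct lifted points have the same inner product as the points they came from. Giving each copy of $x_i$ the weight $\alpha_i/L$ in (1), we get

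$$M_\kappa(S^{[L]})^2\le\sum_{i,j}\alpha_i\alpha_jy_iy_j\,\kappa(\langle x_i,x_j\rangle)+\frac2L\qquad\text{for every }\alpha.\tag{8}$$

On the sphere, $k_\sigma$ agrees with $\kappa_\sigma(x,x')=e^{\sigma^2(\langle x,x'\rangle-1)}$. The RKHS norm of $\kappa_\sigma$ is $e^{\sigma^2/2}\|\cdot\|_{F_\sigma}$. The error in (8) is uniform in $\sigma$, so letting $L\to\infty$ gives

$$M^*_{R,T}(S)\le\Gamma(R,T)\,\sup_\sigma M_{\kappa_\sigma}(S).\tag{9}$$

### B.2 Following the Decision Boundary

Let $R\ge2$ and $m\ge1$. Let $f=f_m$ and $r$ be as in (4), and write $w=(a,b)$. Fix any $K>\Gamma(R,4m)$.

**Lemma B.1.** *There are $\sigma>0$ and a real $g\in F_\sigma$ such that $e^{\sigma^2}\|g\|_{F_\sigma}^2\le K^2$, $fg\ge0$ on the open unit ball, and $\partial_{a_1}g(0)\ge1/(2m)$.*

*Proof.* Let $x_1,x_2,\dots$ be dense in $\{x:\|x\|<1,\ f(x)\ne0\}$, and let $e$ be the unit vector of the coordinate $a_1$. Choose $\delta_n\to0$ in $(0,1/2]$ such that

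$$\mu_n:=f(\delta_ne)=\frac{\sin\delta_n}{2m}\le\min_{i\le n}|f(x_i)|.$$

Let $S_n$ consist of $x_1,\dots,x_n,\delta_ne$ and their reflections under $w\mapsto-w$, labeled by the sign of $f$. Since $f$ is odd in $w$, it has margin $\mu_n$ on $S_n$. By (9), there are $\sigma_n$ and $g_n$ with

$$e^{\sigma_n^2}\|g_n\|_{F_{\sigma_n}}^2\le K^2,\qquad yg_n(x)\ge\mu_n\quad\text{for all }(x,y)\in S_n.$$

Putting weight $1/2$ on each of $\pm\delta_ne$ in (1) gives

$$\Big(\frac{\delta_n}{4mK}\Big)^2\le\frac{\mu_n^2}{K^2}\le e^{-\sigma_n^2}\sinh(\sigma_n^2\delta_n^2)\le\delta_n^2\,\sigma_n^2\,e^{-3\sigma_n^2/4}.$$

Hence $\sigma_n$ stays in a compact subset of $(0,\infty)$. The reproducing property gives $|g_n(z)|\le Ke^{\sigma_n^2\|z\|^2/2}$ on $\mathbb C^{3m}$. By Montel's theorem, along a subsequence we have $\sigma_n\to\sigma>0$ and $g_n\to g$ locally uniformly, with all derivatives.

Fatou's lemma in (3) gives the norm bound. Density gives $fg\ge0$. The derivative bound follows from $g_n(\delta_ne)-g_n(-\delta_ne)\ge2\mu_n$. ∎

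**Lemma B.2.** *With $\sigma$ from Lemma B.1 and $\rho=r/\sigma$,*

$$K^2\ge\frac{e^{\sigma^2+\rho^2/2}}{4m^2\sigma^2Q},\qquad\text{where }Q=\mathbb E\,\frac1{\sum_{j=1}^m\cosh(\rho Z_j)},\quad Z\sim\mathcal N(0,I_m).$$

*Proof.* Let $\theta(u)\in\mathbb R^{2m}$ have entry $\cos ru_j$ at $a_j$ and entry $\sin ru_j$ at $b_j$. Then $f(u,w)=\langle\theta(u),w\rangle/(2m)+O(\|w\|^3)$.

Fix $\|u\|<1$. If $\langle\theta(u),w\rangle>0$, then $f(u,sw)>0>f(u,-sw)$ for small $s>0$. It follows that $g(u,0)=0$ and $\langle\nabla_wg(u,0),w\rangle\ge0$. This holds on an open half-space of vectors $w$, so the gradient is a multiple of $\theta(u)$:

$$\nabla_wg(u,0)=h(u)\,\theta(u),\qquad h(u):=\tfrac1m\langle\nabla_wg(u,0),\theta(u)\rangle.$$

Both sides are real-analytic, so the identity holds for all $u\in\mathbb R^m$. By Lemma B.1, $h(0)\ge1/(2m)$.

Keeping only the monomials of degree one in $w$ in (3), we obtain

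$$\sigma^2\|g\|_{F_\sigma}^2\ge\sum_j\Big(\|h\cos ru_j\|_{F_\sigma}^2+\|h\sin ru_j\|_{F_\sigma}^2\Big)=\frac12\sum_{j,\pm}\|he^{\pm\mathrm iru_j}\|_{F_\sigma}^2.$$

In particular, each function $h(u)e^{\pm\mathrm iru_j}e^{-\sigma^2\|u\|^2/2}$ has a representation (2) with an integrable density. By uniqueness of Fourier transforms, these densities are the shifts $\psi(p\mp\rho e_j)$ of a single function $\psi$, and $\int\psi=h(0)$. The last sum therefore equals

$$\frac12\sum_{j,\pm}\int\frac{|\psi(z)|^2}{\varphi(z\pm\rho e_j)}dz=e^{\rho^2/2}\int\frac{|\psi(z)|^2}{\varphi(z)}\sum_j\cosh(\rho z_j)\,dz.$$

By Cauchy–Schwarz, this is at least $e^{\rho^2/2}h(0)^2/Q$. Combine this with the norm bound of Lemma B.1. ∎

### B.3 Lower Bounds in Theorems 4.1 and 4.2

For $0<t\le\sqrt R$, put $p_t=\Pr[|Z_1|>t]$ and $m_t=\lceil3R/p_t\rceil$. Put $m_0=1$. The Gaussian tail bound $p_t\ge ce^{-t^2/2}/(1+t)$ gives

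$$m_t\le CR^{3/2}e^{t^2/2}.\tag{10}$$

We claim that for $0\le t\le\sqrt R$,

$$\Gamma(R,4m_t)\ge cR^{-2}\exp\Big(\frac R2\,\Phi\big(t/\sqrt R\big)\Big).\tag{11}$$

Define

$$D=\min_{s>0}\Big(\frac{R^2}{s^2}+\frac{s^2}2+st\Big)=R\,\Phi(t/\sqrt R)+t^2.$$

Taking $s=\sqrt R$ shows that $D\le5R/2$. Apply Lemma B.2 with $m=m_t$ and any $K>\Gamma(R,4m)$. By (10), it suffices to prove $K^2\ge ce^D/(Rm^2)$. There are two cases.

*Case 1: $\max\{\sigma^2,\rho^2\}>5R$.* Since $Q\le1$ and $e^{\sigma^2/2}\ge\sigma^2$,

$$K^2\ge\frac{e^{(\sigma^2+\rho^2)/2}}{4m^2}\ge\frac{e^D}{4m^2}.$$

*Case 2: $\sigma^2,\rho^2\le5R$.* Then $\rho t\le3R$. For $t>0$, splitting on whether some $|Z_j|$ exceeds $t$ gives

$$Q\le2e^{-\rho t}+(1-p_t)^m\le2e^{-\rho t}+e^{-3R}\le3e^{-\rho t}.$$

The bound $Q\le3e^{-\rho t}$ also holds at $t=0$. Since $\sigma^2=(R^2-1)/\rho^2$,

$$\sigma^2+\rho^2/2+\rho t\ge(1-R^{-2})D\ge D-2.$$

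Hence $K^2\ge e^{D-2}/(60Rm^2)$. This proves (11).

Taking $t=t_0\sqrt R$ in (11) completes the proof of Theorem 4.1.

For Theorem 4.2, let $A$ be a large absolute constant, and set

$$t_*=\min\{\sqrt{2\log2T},\,t_0\sqrt R\},\qquad t=\max\{0,\,t_*-A\sqrt{\log R}\}.$$

If $t=0$, then $4m_t=4\le T$. Otherwise $t^2\le t_*^2-A^2\log R$, and (10) gives $4m_t\le8CR^{(3-A^2)/2}\,T\le T$. In both cases $\Gamma(R,T)\ge\Gamma(R,4m_t)$. Since $\Phi$ is $2^{1/4}$-Lipschitz on $[0,t_0]$, replacing $t$ by $t_*$ changes the exponent in (11) by $O(\sqrt{R\log R})$. ∎

## Appendix C: Proof of Theorem 4.3

We start with a version of the symmetrization of Daniely et al. (2014).

**Lemma C.1.** *Let $S$ lie in the open unit ball, let $\alpha$ be any weights, and put*

$$\Lambda=\sup_{\ell\ge0}\sum_{i,j}\alpha_i\alpha_jy_iy_j\langle x_i,x_j\rangle^\ell.$$

*Then $\Gamma_{\rm fix}(R,T)\ge M^*_{R,T}(S)/\sqrt\Lambda$.*

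*Proof.* Embed $S^{[L]}$ in the unit sphere of $\mathbb R^d$. Let $k$ be any admissible kernel, and let $U$ be a uniformly random orthogonal matrix. By Schoenberg's theorem (1942), on the sphere

$$\bar k(x,x'):=\mathbb E\,k(Ux,Ux')=\sum_\ell b_\ell P^d_\ell(\langle x,x'\rangle),\qquad b_\ell\ge0,\quad\sum_\ell b_\ell\le1.$$

Here $P_\ell^d$ is the Gegenbauer polynomial normalized by $P_\ell^d(1)=1$.

Laplace's formula states that $P_\ell^d(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^\ell$, where $\xi$ is one coordinate of a uniform point of $\mathbb S^{d-2}$. As $d\to\infty$, $\xi\to0$ in probability. The powers $z^\ell$ are bounded on the closed unit disc and equicontinuous at each interior point. So for each $|t|<1$, we have $P_\ell^d(t)\to t^\ell$ uniformly in $\ell$.

By (1) and (8),

$$\mathbb E\,M_k(US^{[L]})^2\le M_{\bar k}(S^{[L]})^2\le\Lambda+2/L+o(1)$$

as $d\to\infty$, uniformly in $k$. Rotations preserve $M^*_{R,T}$. Let $d\to\infty$ and then $L\to\infty$. ∎

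**The windmill: proof of (a).** The upper bound follows from Theorem 4.2 and $\mathcal E(\tau)\le1/\sqrt2+\sqrt\tau$.

For the lower bound, let $\ell=\lfloor R/\sqrt2\rfloor$. For $0\le j<2\ell$, put $e_j=(\cos\frac{\pi j}\ell,\sin\frac{\pi j}\ell)$, $x_j=\delta e_j$ and $y_j=(-1)^j$. Use uniform weights, and define

$$s_p=\frac1{2\ell}\sum_j(-1)^j\cos^p(\pi j/\ell).$$

Expanding the cosine into exponentials shows that $s_p=0$ for $p<\ell$, and that $s_\ell=2^{1-\ell}$. Also $|s_p|\le1$ for all $p$. Hence, for small $\delta$,

$$\Lambda=\sup_p\delta^{2p}s_p=\delta^{2\ell}2^{1-\ell}.$$

Now take

$$f(x)=\frac1{2\ell}\sum_j(-1)^j\cos\big(R\langle e_j,x\rangle-\pi\ell/2\big).$$

The terms $j$ and $j+\ell$ coincide, so $f\in\mathcal F_{R,\ell}$. For every $j$, Taylor expansion as $\delta\to0$ gives

$$y_jf(x_j)=\sum_{p\ge0}\frac{(R\delta)^p}{p!}\cos\Big(\frac{\pi(p-\ell)}2\Big)s_p=(1+o(1))\frac{(R\delta)^\ell}{\ell!}2^{1-\ell}.$$

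Lemma C.1 and Stirling's formula yield

$$\Gamma_{\rm fix}(R,T)\ge\sqrt2\,\frac{(R/\sqrt2)^\ell}{\ell!}\ge cR^{-1/2}e^{R/\sqrt2}.$$

**The comb: lower bound in (b).** Let $N=\lceil R/\pi\rceil-1$. For $|j|\le N$, put $x_j=\pi j/R\in(-1,1)$ and $y_j=(-1)^j$. The function $\cos Rx$ has margin $1$ on this dataset.

Consider the Blaschke product $B(z)=\prod_j\frac{z-x_j}{1-x_jz}$. Choose

$$\alpha_j=\frac1{V|B'(x_j)|},\qquad V=\sum_j\frac1{|B'(x_j)|}.$$

The signs of $B'(x_j)$ alternate, and $|B|=1$ on the unit circle. So for every $p\ge0$, the residue theorem gives

$$\Big|\sum_j\alpha_jy_jx_j^p\Big|=\frac1V\Big|\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^p}{B(z)}dz\Big|\le\frac1V.$$

Therefore

$$\sqrt\Lambda\le\frac1V\le|B'(0)|=\big(N!\,(\pi/R)^N\big)^2\le CRe^{-2R/\pi},$$

and Lemma C.1 applies.

**Upper bound in (b).** Let $a=1+1/R$. We use a normalized form of the kernel of Shalev-Shwartz et al. (2010),

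$$k(x,x')=\frac{1-a^{-2}}{1-a^{-2}\langle x,x'\rangle}.$$

Its tensor-power feature map shows that, for a unit vector $e$, the function $\sum_pc_p(\langle e,x\rangle/a)^p$ has squared norm at most $\sum_pc_p^2/(1-a^{-2})$.

Define $\eta(z)=\frac4\pi\sum_{p\ge1}z^{2p}/(4p^2-1)$. It is non-negative on $[-1,1]$. By the Fourier series of $|\sin|$, it satisfies $\operatorname{Re}\eta(z)=2/\pi-|\operatorname{Im}z|$ on the unit circle.

It suffices to dominate $f(x)=\cos(s\langle e,x\rangle+b)$, where $0\le s\le R$. Put

$$G(z)=\cos(asz+b)\,e^{as\eta(z)},\qquad g(x)=G(\langle e,x\rangle/a).$$

Then $g$ dominates $f$, and $|G|\le e^{2as/\pi}\le e^{2(R+1)/\pi}$ on the unit circle. Parseval's identity gives $\|g\|_k\le C\sqrt R\,e^{2R/\pi}$. ∎

## Appendix D: Proofs for Section 4.3

**Proof of Corollary 4.4.** Take $\sigma$ and $g$ from Theorem 4.1. By (2), $g(x)=\mathbb E\operatorname{Re}[\chi(\omega)e^{\mathrm i\langle\omega,x\rangle}]$ for $\omega\sim\mathcal N(0,\sigma^2I)$, where $\mathbb E|\chi|^2\le e^{\sqrt3R}$. Let $\hat g$ be the corresponding empirical mean. Its variance at each $x$ is at most $e^{\sqrt3R}/N$. If $yf(x)>\theta$, then $yg(x)>\theta$, and Chebyshev's inequality gives $\Pr[y\hat g(x)\le0]\le e^{\sqrt3R}/(N\theta^2)$. Integrate over $\mathcal D$. ∎

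**Proof of Corollary 4.5.** We use Maurey's sampling argument. After absorbing signs into phases, an optimal $f$ is a convex combination of cosines. Let $f_T\in\mathcal F_{R,T}$ be the average of $T$ independent samples from this combination. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\epsilon_t$,

$$\mathbb E\sup_{\|x\|\le1}|f_T(x)-f(x)|\le\frac2T\Big(\mathbb E\Big|\sum_t\epsilon_t\cos b_t\Big|+2\,\mathbb E\Big\|\sum_t\epsilon_t\omega_t\Big\|\Big)\le\frac{2(1+2R)}{\sqrt T}\le\frac M2.$$

Thus $M^*_{R,T}(S)\ge M/2$, and Theorem 4.2 applies. ∎

**Proof of Proposition 4.6.** Assume $\varepsilon<1/2$. By Theorem 4.1, we can fix $R_0$ and a dataset $S_0$ whose ratio at bandwidth $R_0$ is at least $e^{(\sqrt3/2-\varepsilon/2)R_0}$. Let $f$ be its optimal learned classifier.

For $L=\lfloor R/R_0\rfloor$, let $S$ be the standard XOR power of $S_0$. Its points are $(x_{i_1},\dots,x_{i_L})/\sqrt L$, with labels $y_{i_1}\cdots y_{i_L}$. The function $\prod_{l}f(\sqrt L\,x^{(l)})$ lies in $\mathcal F_{LR_0,\infty}$, and product weights are admissible in (1). Hence

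$$M^*_{R,\infty}(S)\ge M^*_{R_0,\infty}(S_0)^L,\qquad M_\sigma(S)\le M_{\sigma/\sqrt L}(S_0)^L.$$

This proves the first claim.

Now let $d\le R$, and put $s^2=d$ and $\sigma^2=R^2/d\ge s^2$. Evaluating the Gaussian integral in (2) gives, for $\|\omega\|\le R$,

$$\big\|e^{\mathrm i\langle\omega,x\rangle-s^2\|x\|^2/2}\big\|_\sigma^2=\Big(\frac{\sigma^4}{s^2(2\sigma^2-s^2)}\Big)^{d/2}e^{\|\omega\|^2/(2\sigma^2-s^2)}\le(eR/d)^d.$$

So each $f\in\mathcal F_{R,\infty}$ is dominated by $f\cdot e^{s^2(1-\|x\|^2)/2}$, whose norm is at most $(e^2R/d)^{d/2}$. ∎
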